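# The Domain Complexity of Partial Transportability

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial transportability bounds the risk of a classifier in an unseen domain, using source distributions and knowledge of which causal mechanisms the domains share. This paper asks how many source domains it takes for the tight bounds to become narrow. Exact transport can require every combination of mechanisms, even when the confounders form a chain. We show that approximate transport has a sharp threshold. Suppose that confounders change each conditional probability by a factor of at most $\Gamma$, and that confounding paths branch in at most $b$ ways. If $\Gamma<(b+1)/(b-1)$, then polynomially many random sources determine all of the exponentially many targets up to a small relative error. If $\Gamma>(b+1)/(b-1)$, there are diagrams on $n$ variables for which any $\exp(n^c)$ sources can leave the tight bounds almost vacuous. Among bounded-degree classes of confounding graphs closed under topological minors, the threshold disappears exactly when pathwidth is bounded. The polynomial guarantee relies on knowing which mechanisms the sources share with one another. If only their discrepancies from the target are known, it fails for every $\Gamma>1$.

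## 1 Introduction

A common response to distribution shift is to collect data from more hospitals, sites or laboratories. A new domain may then be an unfamiliar combination of familiar mechanisms. Since the number of combinations grows exponentially with the number of variables, this strategy works only if a small fraction of them constrains the rest.

The theory of transportability describes when sources determine a target exactly [1, 2]. The target distribution factorizes over c-components, the sets of variables linked by unobserved confounders [3]. Each factor can be taken from a source that matches the target on the whole component. If components have bounded size, logarithmically many random sources supply all the factors. For a large component, an exact match is exponentially unlikely.

Jalaldoust, Bellot and Bareinboim [4] introduced partial transportability for cases in which exact transport fails. They bound the target risk by optimizing over all tuples of causal models compatible with the sources. These bounds are tight, but a tight bound may still be wide. We ask how many source domains are needed to make it narrow. To our knowledge, no polynomial guarantee has been published for nonparametric models with c-components of unbounded size. The results are as follows.

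- **Sections 2 & 3.** We define the domain complexity of a diagram. We prove an approximate transport formula that needs polynomially many random sources, either below a threshold in confounding strength or, under bounded pathwidth, at any strength (Thm. 1).
- **Section 4.** We prove a stretched-exponential lower bound above the same threshold, for arbitrarily chosen sources (Thm. 2). This gives the sharp threshold and a pathwidth dichotomy (Corols. 1 and 2). We then show that discrepancy sets between pairs of sources cannot be dispensed with (Thm. 3).

Appendix A credits the techniques we build on, and Appendix B contains the proofs.

**Preliminaries.** A diagram $\mathcal G$ specifies $n$ observed variables $\mathbf V$ with finite supports, acyclic parent sets $\mathit{Pa}_V$, and a set $\mathbf U_V$ of confounders for each $V$. Confounders are mutually independent, take values in arbitrary spaces, and have at least two children. We integrate out private noise, so the mechanism of $V$ in a structural causal model (SCM) is a kernel $P(v\mid \mathit{pa}_V,\mathbf u_V)$. All kernels are strictly positive.

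The *confounding graph* is the bipartite graph joining each confounder to its children. A *path decomposition* of a graph is a sequence of vertex sets, called bags, such that each edge lies in a bag and each vertex occupies a nonempty interval of bags. The *pathwidth* is the least possible maximum bag size, minus one.

## 2 Counting Domains for Risk Evaluation

We first describe domains that recombine a common stock of mechanisms. An integer $q\ge2$ is fixed throughout.

**Definition 1 (Family of domains).** A *family* on $\mathcal G$ consists of a law for each confounder and $q$ kernels $P_V^1,\dots,P_V^q$ for each variable, called its *versions*. A *domain* is a vector $s\in[q]^{\mathbf V}$. It entails
$$P^s(\mathbf v)=\mathbb E_{\mathbf U}\prod_{V\in\mathbf V}P_V^{s_V}(v\mid \mathit{pa}_V,\mathbf U_V).\qquad\square$$

We are given sources $\mathbb S=\{s^1,\dots,s^K\}$, their exact distributions, and a target $t$. The kernels are unknown. In the notation of [4], the discrepancy sets are
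$$\Delta_{ij}=\{V:s^i_V\ne s^j_V\},\qquad \Delta_{i*}=\{V:s^i_V\neq t_V\}.$$
As in the parameter-sharing program of [4, Thm. 2], the confounders have a common law and all shifts are carried by the mechanisms.

The next example shows that some restriction on confounding is needed.

**Example 1 (A confounded chain).** Let $V_1,\dots,V_n$ be signs, that is, $\pm1$-valued. Let $U_1,\dots,U_{n-1}$ be uniform signs, and put $U_0=1$ and $U_n=c\in\{\pm1\}$. Under its target version, $V_j$ has conditional mean $\theta U_{j-1}U_j$, where $0<\theta<1$. Under any other version it is a fair coin. Every domain $s\ne t$ is then uniform, whereas
$$P^t(\mathbf v)=2^{-n}\big(1+c\,\theta^n v_1\cdots v_n\big).$$
The classifier that predicts $V_n$ by $V_1\cdots V_{n-1}$ has target risk $(1-c\theta^n)/2$. Even $q^n-1$ sources do not reveal $c$, so exact transport fails for every $\theta$. If $\theta$ may approach $1$, the tight bounds are $0$ and $1$. $\square$

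For fixed $\theta$, the ambiguity in this example is exponentially small. This suggests bounding the strength of confounding, as in sensitivity analysis [5].

**Definition 2 (Bounded confounding).** A family is *$\Gamma$-bounded* if each of its kernels satisfies
$$P(v\mid \mathit{pa}_V,\mathbf u)\le\Gamma\, P(v\mid \mathit{pa}_V,\mathbf u')\quad\text{for all }v,\mathit{pa}_V,\mathbf u,\mathbf u'.$$
We write $\theta=(\Gamma-1)/(\Gamma+1)$. $\square$

Observed parents may have arbitrarily strong effects, and two versions of a mechanism may be arbitrarily different. A sign whose conditional mean always lies in $[-\theta,\theta]$ satisfies the condition.

**Definition 3 (Domain complexity).** $K_\varepsilon(\mathcal G,\Gamma)$ is the least size of a set $\mathbb S$ with the following property. Any two $\Gamma$-bounded families with the same distributions on $\mathbb S$ give values of $\mathbb E_{P^t}[\psi(\mathbf V)]$ within $\varepsilon$ of each other, for every target $t$ and every $[0,1]$-valued $\psi$. $\square$

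In words, this is the number of sources that guarantees tight bounds of width at most $\varepsilon$. It depends on how quickly confounding can spread.

**Definition 4 (Branching).** A diagram has *branching at most $b$* if every confounder has at most $b+1$ children and, for every $V$ and $U\in\mathbf U_V$,
$$\sum_{U'\in\mathbf U_V\setminus\{U\}}\big(|\mathrm{Ch}(U')|-1\big)\le b.\qquad\square$$

Thus a path that enters $V$ through one confounder can continue through another in at most $b$ ways. A chain has branching $1$. Ordinary bidirected edges with maximum degree $D\ge2$ give branching at most $D-1$. Directed edges play no role in the definition.

## 3 Approximate Transport from Polynomially Many Domains

The unconfounded case suggests what a transport formula should look like.

**Example 2 (No confounding).** Without confounders, $\log P^s(\mathbf v)$ is a sum of terms that each involve one coordinate of $s$. For two variables this gives
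$$P^{(2,2)}(\mathbf v)=P^{(2,1)}(\mathbf v)\,P^{(1,2)}(\mathbf v)\,/\,P^{(1,1)}(\mathbf v).$$
The source $(1,1)$ shares no mechanism with the target. It serves to cancel the unwanted mechanisms of the other two. $\square$

Example 1 rules out exact formulas of this kind under confounding. Our first result shows that approximate ones exist.

**Theorem 1 (Approximate transport formula).** *Fix $b,q$ and $\Gamma$. Let $\mathcal G$ have branching at most $b$, and suppose that either*

1. *$b\theta<1$, or*
2. *the confounding graph has pathwidth at most a fixed number $d$.*

*There is a constant $C$, depending only on the fixed parameters, for which the following holds. Let $\varepsilon,\delta\in(0,\frac12]$, and draw $K\ge(n/\varepsilon)^C\log(2/\delta)$ sources independently and uniformly. With probability at least $1-\delta$, there are real weights $\alpha_i(t)$ such that*
$$e^{-\varepsilon}P^t(\mathbf v)\ \le\ \widehat P^t(\mathbf v):=\prod_{i=1}^K P^{s^i}(\mathbf v)^{\alpha_i(t)}\ \le\ e^{\varepsilon}P^t(\mathbf v)$$
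*for all targets $t$, all values $\mathbf v$, and all $\Gamma$-bounded families on $\mathcal G$. The weights depend neither on the family nor on $\mathbf v$.* $\square$

In words, one formula is accurate in every compatible model. The tight upper and lower bounds on any nonnegative risk are therefore within a factor $e^{2\varepsilon}$ of each other. A classifier that minimizes risk under $\widehat P^t$ is within the same factor of the Bayes risk in every compatible target. In this regime the minimax problem of [4, Thm. 3] reduces, up to that factor, to ordinary risk minimization.

The number of sources does not depend on the directed edges, the cardinalities of the variables, or the size of the shifts.

The proof constructs, for each accuracy $\eta$, a space $\mathcal H_\eta$ of functions of $s$ and a linear filter $T_\eta$ with range in that space. The space has polynomial dimension, and the filter changes $s\mapsto\log P^s(\mathbf v)$ by at most $\eta$. The formula is evaluated as follows.

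> **Algorithm 1 (Log-linear transport)**
> **Require:** source probabilities $P^{s^i}(\mathbf v)$; target $t$; accuracy $\varepsilon$.
> 1. Let $\eta$ be a sufficiently high fixed power of $\varepsilon/n$.
> 2. Find $\hat g\in\mathcal H_\eta$ minimizing $\sum_i\big(\hat g(s^i)-\log P^{s^i}(\mathbf v)\big)^2$.
> 3. **Return** $\widehat P^t(\mathbf v)=\exp\big((T_{\varepsilon/2}\hat g)(t)\big)$.

Step 2 gives accuracy on average over domains. The coarser filter in step 3 turns this into accuracy at every target.

**Example 1 (continued).** Polynomial growth cannot be avoided. Take $O(\theta^{-2\ell})$ disjoint chains of length $\ell$, all with the same $c$. With fewer than $q^\ell$ sources, some target differs from every source on every chain. The sources are then uniform, while in the target a majority vote of the chain parities equals $c$ with probability at least $0.9$. Hence $K_{1/2}\ge q^\ell=n^{\Omega(1)}$ for every $\Gamma>1$. $\square$

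## 4 When Partial Transportability Remains Vacuous

Call $(\mathbb S,t)$ *$\varepsilon$-vacuous* for a classifier $h$ if there are two $\Gamma$-bounded families with identical distributions on $\mathbb S$ such that:

- in the first, $h$ has 0–1 risk at most $\varepsilon$ in every domain;
- in the second, $h$ has risk at least $1-\varepsilon$ in the target $t$.

### 4.1 The Threshold Is Sharp

**Theorem 2 (Vacuous bounds above the threshold).** *Let $b\ge2$ and $b\theta>1$. There is $c>0$ such that, for every $\varepsilon\in(0,\frac12)$ and all large $n$, there are a diagram on $n$ variables and a classifier $h$ with these properties.*

1. *The diagram has branching at most $b$, its confounding graph is a forest of maximum degree $b+1$, and each variable takes at most four values.*
2. *For every set $\mathbb S$ of at most $\exp(n^c)$ domains, $(\mathbb S,t)$ is $\varepsilon$-vacuous for $h$ for at least a $1-\varepsilon$ fraction of targets $t$.* $\square$

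In words, a classifier can be almost perfect on a stretched-exponential number of well-chosen sources, and yet almost always wrong in a compatible target.

The proof arranges the confounders in a tree that amplifies weak evidence. This drives the posterior mean of the root to nearly the same value in all sources, and to a different value in the target. A second, very weak signal then cancels the remaining differences between sources exactly.

Together, Thms. 1 and 2 give two classifications.

**Corollary 1 (Sharp threshold).** *Fix $b\ge2$ and $\varepsilon\in(0,1)$. The maximum of $K_\varepsilon(\mathcal G,\Gamma)$ over $n$-variable diagrams of branching at most $b$ is*
$$n^{O(1)}\quad\text{if }\ \Gamma<\frac{b+1}{b-1},\qquad\qquad \exp\big(n^{\Omega(1)}\big)\quad\text{if }\ \Gamma>\frac{b+1}{b-1}.\qquad\square$$

**Corollary 2 (Pathwidth dichotomy).** *Let $\mathcal C$ be a class of graphs of bounded degree that is closed under topological minors. Fix $\varepsilon\in(0,1)$, and consider the maximum of $K_\varepsilon(\mathcal G,\Gamma)$ over $n$-variable diagrams with confounding graph in $\mathcal C$. If $\mathcal C$ has bounded pathwidth, this maximum is $n^{O(1)}$ for every finite $\Gamma$. Otherwise it is $\exp(n^{\Omega(1)})$ for every $\Gamma>3$.* $\square$

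### 4.2 The Role of Discrepancies between Sources

A selection diagram records only the sets $\Delta_{i*}$, whereas the programs of [4] also allow constraints from the sets $\Delta_{ij}$. If only the former are asserted, source $i$ may use a kernel of its own at each $V\in\Delta_{i*}$. We call these *private shifts*.

**Theorem 3 (Selection diagrams alone do not suffice).** *If the second family in the definition of vacuity may have $\Gamma$-bounded private shifts, then the conclusion of Thm. 2 holds with $b=2$ for every $\Gamma>1$. The first family can be taken to ignore its confounders.* $\square$

For $1<\Gamma<3$, Thm. 1 applies to the same diagrams. The same polynomially many source distributions therefore give narrow bounds when the sets $\Delta_{ij}$ are known, and almost vacuous bounds when they are not.

## 5 Conclusion

Large c-components obstruct exact transport, but they need not prevent accurate guarantees. Below $\Gamma=(b+1)/(b-1)$, or under bounded pathwidth, polynomially many sources pin down every recombination of their mechanisms. Above the threshold this fails even when the confounders form a forest. The results also bear on data collection: recording which mechanisms the sources share with one another can reduce the number of domains needed from stretched-exponential to polynomial.

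## References

[1] J. Pearl and E. Bareinboim. Transportability of causal and statistical relations: A formal approach. *AAAI*, 2011.

[2] S. Lee, J. Correa and E. Bareinboim. General transportability: Synthesizing observations and experiments from heterogeneous domains. *AAAI*, 2020.

[3] J. Tian and J. Pearl. A general identification condition for causal effects. *AAAI*, 2002.

[4] K. Jalaldoust, A. Bellot and E. Bareinboim. Partial transportability for domain generalization. *NeurIPS*, 2024. arXiv:2503.23605.

[5] P. Rosenbaum. *Observational Studies*. Springer, 2002.

[6] J. Acharya, A. Bhattacharyya, C. Daskalakis and S. Kandasamy. Learning and testing causal models with interventions. *NeurIPS*, 2018.

[7] G. Bravo-Hermsdorff, D. Watson, J. Yu, J. Zeitler and R. Silva. Intervention generalization: A view from factor graph models. *NeurIPS*, 2023.

[8] S. Saengkyongam and R. Silva. Learning joint nonlinear effects from single-variable interventions in the presence of hidden confounders. arXiv:2005.11528, 2020.

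[9] A. Kekić, S. H. Garrido Mejia and B. Schölkopf. Learning joint interventional effects from single-variable interventions in additive models. arXiv:2506.04945, 2025.

[10] Z. Jiang, L. Wei and M. Kocaoglu. Approximate causal effect identification under weak confounding. arXiv:2306.13242, 2023.

[11] Y. Felekis, P. Giampouras, F. M. Zennaro and T. Damoulas. Generalised transportability via causal abstractions. arXiv:2608.15645, 2026.

[12] G. Birkhoff. Extensions of Jentzsch's theorem. *Trans. Amer. Math. Soc.*, 1957.

[13] D. Gamarnik and D. Katz. Correlation decay and deterministic FPTAS for counting colorings of a graph. *J. Discrete Algorithms*, 2012.

[14] Z. Li and K. Yang. Spatial mixing and deterministic approximate counting of multi-spin systems beyond bounded degree graphs. arXiv:2609.12352, 2026.

[15] R. Dobrushin and S. Shlosman. Completely analytical interactions: Constructive description. *J. Stat. Phys.*, 1987.

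[16] A. Barvinok. *Combinatorics and Complexity of Partition Functions*. Springer, 2016.

[17] A. Cohen, M. Davenport and D. Leviatan. On the stability and accuracy of least squares approximations. *Found. Comput. Math.*, 2013.

[18] J. von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. *Automata Studies*, 1956.

[19] A. Wigderson and A. Yehudayoff. Population recovery and partial identification. *Machine Learning*, 2016.

[20] N. Robertson and P. Seymour. Graph minors I: Excluding a forest. *J. Combin. Theory B*, 1983.

# Appendix

## A Extended Related Work

**Generalizing across regimes.** Acharya et al. [6] learn causal models from logarithmically many interventions when in-degrees and c-components are bounded. Bravo-Hermsdorff et al. [7] identify unseen regimes by products of powers of observed distributions, given an exact factorization. Our formula has their form, but we assume no factorization within a c-component. Joint interventions under confounding have been identified using additivity [8, 9]. Approximate guarantees have been derived from a bound on the entropy of the confounder [10] or on the size of the shift [11]. Neither of those works gives a threshold for the number of domains.

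**Upper-bound techniques.** The value $b\theta=1$ is the uniqueness threshold of the Ising model on the $b$-ary tree. The linear part of our recursion combines Birkhoff contraction [12] with the telescoping of Gamarnik and Katz [13]. Li and Yang [14] use this combination to prove spatial mixing for pairwise systems under the corresponding condition. We need summable bounds on interactions of all orders, valid simultaneously for all models, in the spirit of complete analyticity [15]. The filter follows Barvinok's interpolation method [16]. The stability of least squares at random points is standard [17].

**Lower-bound techniques.** Restoring a signal inside a noisy formula goes back to von Neumann [18]. Lemma 6 is a form of the partial identification argument of Wigderson and Yehudayoff [19], and we include its short proof.

## B Proofs

Constants $C$ depend only on the fixed parameters and may change from line to line.

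### B.1 Uniform Bounds on Log-Partition Functions

We use formal power series in finitely many indeterminates. A *majorant* is a series $a=\sum_\alpha a_\alpha z^\alpha$ with nonnegative coefficients and $a_0=0$. For a series $F$ whose coefficients are bounded functions, $F\ll a$ means $\sup|F_\alpha|\le a_\alpha$ for all $\alpha\neq0$. The constant term of $F$ is unconstrained.

Fix $p\in(0,1)$ and set $\|a\|=\sum_\alpha a_\alpha^p$. This quantity is subadditive and submultiplicative, and $\|ca\|=c^p\|a\|$ for $c\ge0$.

Let $\Lambda(x)=-\log(2-e^x)-x$. Its coefficients are nonnegative, start in degree two, and grow at most exponentially. Hence $\|\Lambda(a)\|\le C\|a\|^2$ when $\|a\|$ is small. If $F_0=0$ and $F\ll a$, expanding the exponential and the logarithm gives, for every probability measure $\nu$,
$$\log\mathbb E_\nu e^F-\mathbb E_\nu F\ \ll\ (e^a-1-a)+\sum_{m\ge2}\frac{(e^a-1)^m}{m}=\Lambda(a).\tag{1}$$

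A *structure* is a finite collection of scopes $\mathbf U_V$. Here we allow a confounder to have any number of children. Given majorants $a_V$, a *system* consists of independent laws for the confounders and series $\varphi_V(\mathbf u_V)\ll a_V$, called *potentials*. The constant term of each potential must have oscillation (supremum minus infimum) at most $\log\Gamma$. The partition function is
$$Z=\mathbb E\exp\sum_V\varphi_V.$$
Pinning some confounders to fixed values gives another system on the same structure, whose potentials ignore those confounders.

**Definition 5 (Tameness).** A class of structures is *tame* for $(\Gamma,p)$ if there are $\eta_0,C>0$ with the following property. For every structure in the class and all majorants with $\eta:=\max_V\|a_V\|\le\eta_0$, there are majorants $w_V$ with $\|w_V\|\le C\eta$ such that
$$\log Z-\log Z'\ll w_V$$
whenever two systems differ only in the potential of $V$. $\square$

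The majorants $w_V$ must not depend on the two systems.

**Lemma 1.** *If $b\theta^p<1$, the structures of branching at most $b$ are tame.*

*Proof.* For $U\in\mathbf U_V$, consider all pairs of systems that differ only at $V$ and in which both potentials of $V$ ignore $U$. Let $w_{V,U}$ be the coefficientwise least majorant of $\log Z-\log Z'$ over these pairs. Its coefficients are finite, since (1) gives $\log Z\ll a+\Lambda(a)$ with $a=\sum_Va_V$.

Now take any pair that differs only at $V$, with potentials $\varphi,\varphi'$ depending only on $\mathbf R\subseteq\mathbf U_V$. Let $W(\mathbf r)$ be the partition function with the potential of $V$ set to zero and $\mathbf R$ pinned to $\mathbf r$. Then $Z=\mathbb E[e^\varphi W]$ and $Z'=\mathbb E[e^{\varphi'}W]$.

We can pass from one pinning to another by changing one potential at a time. Each affected potential belongs to a child $V'\ne V$ of some $U'\in\mathbf R$, and it ignores $U'$ before and after the change. Therefore
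$$\log W(\mathbf r)-\log W(\mathbf r')\ll y:=\sum_{U'\in\mathbf R}\ \sum_{V'\in\mathrm{Ch}(U')\setminus\{V\}}w_{V',U'}.$$

Fix $\mathbf r^0$, and let $X(\mathbf r)$ be the nonconstant part of $\log W(\mathbf r)-\log W(\mathbf r^0)$. Each coefficient $X_\alpha$ has absolute value and oscillation at most $y_\alpha$. Let $\nu,\nu'$ be the law of $\mathbf R$ reweighted by the constant terms of $e^\varphi W$ and $e^{\varphi'}W$, respectively. Up to a constant term,
$$\log Z-\log Z'=\log\mathbb E_\nu e^{\varphi-\varphi_0+X}-\log\mathbb E_{\nu'}e^{\varphi'-\varphi'_0+X}.$$

The density $d\nu/d\nu'$ is proportional to $e^{\varphi_0-\varphi_0'}$, so it varies by a factor of at most $\Gamma^2$. The odds of any event under the two measures differ by at most that factor. Their total variation distance is thus at most
$$\max_{x>0}\Big(\frac{\Gamma^2x}{1+\Gamma^2x}-\frac{x}{1+x}\Big)=\theta.$$
It follows that $\mathbb E_\nu X-\mathbb E_{\nu'}X\ll\theta y$. By (1),
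$$\log Z-\log Z'\ll 2a_V+\theta y+2\Lambda(a_V+y).\tag{2}$$

For $\mathbf R=\mathbf U_V\setminus\{U\}$, the right side of (2) bounds $w_{V,U}$, and $y$ has at most $b$ summands. Let $M_j$ be the largest value of $\|\cdot\|$ among the series $w_{V,U}$ truncated to degree $j$. Then $M_j$ is finite and $M_0=0$. Since $\Lambda$ has no linear term, (2) gives
$$M_j\le2\eta+b\theta^pM_j+C(\eta+bM_{j-1})^2,$$
provided $\eta+bM_{j-1}$ is small. For small enough $\eta_0$, induction yields $M_j\le3\eta/(1-b\theta^p)$ for all $j$.

Finally take $\mathbf R=\mathbf U_V$. Now $y$ has at most $2b$ summands, and the right side of (2) is the required $w_V$. ∎

**Lemma 2.** *For all $b,d,\Gamma$ and $p\in(0,1)$, the structures of branching at most $b$ and pathwidth at most $d$ are tame.*

*Proof.* Confounders with a single child can be merged, so we may assume that each scope has at most $b+2$ elements. In a path decomposition of the confounding graph, replace each observed variable by its scope. This gives bags of at most $(d+1)(b+2)$ confounders, such that each scope lies in a bag and each confounder occupies an interval of bags.

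We prove tameness for all structures with such bags of size at most $m$ and with at most $b+1$ children per confounder. The proof is by induction on $m$. For $m=0$, take $w_V=2a_V$.

For the inductive step, we may assume that some bag has size $m$. Choose a maximal collection of pairwise disjoint bags of size $m$. Call them $\mathbf B_1,\dots,\mathbf B_r$, at positions $j_1<\dots<j_r$, and let $\mathbf T$ be their union. By maximality, removing $\mathbf T$ leaves bags of size at most $m-1$.

Assign each potential to a bag containing its scope. For $0\le i\le r$, let *piece $i$* consist of the potentials assigned to positions in $(j_i,j_{i+1}]$, where $j_0=0$ and $j_{r+1}=\infty$. The interval property has two consequences:

- a confounder outside $\mathbf T$ occurs in at most one piece;
- piece $i$ meets $\mathbf T$ only in $\mathbf B_i\cup\mathbf B_{i+1}$, where $\mathbf B_0=\mathbf B_{r+1}=\emptyset$.

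In particular, at most $N=2m(b+1)$ potentials of a piece have scopes meeting $\mathbf T$.

Let $Z_i(\mathbf x)$ be the partition function of piece $i$ with $\mathbf T$ pinned to $\mathbf x$. The inductive hypothesis, applied with $\mathbf T$ removed from the scopes, gives majorants $w'_V$ with $\|w'_V\|\le C\eta$. Fix $\mathbf x^0$ and put $H_i(\mathbf x)=\log Z_i(\mathbf x)-\log Z_i(\mathbf x^0)$. Then
$$\log Z=\sum_i\log Z_i(\mathbf x^0)+\log\mathbb E_{\mathbf T}\exp\sum_iH_i.\tag{3}$$

The constant term of $H_i$ has oscillation at most $N\log\Gamma$. Changing the pinned potentials one at a time shows that $H_i$ is majorized by a fixed sum of at most $N$ series $w'_V$.

Treat each $\mathbf B_i$ as a single confounder. The last term of (3) then comes from a system of branching $1$, with $\Gamma^N$ in place of $\Gamma$. For $b=1$, the hypothesis of Lemma 1 holds at every finite strength. For small $\eta$, that lemma gives majorants $w''_i$ for this system with $\|w''_i\|\le C\eta$.

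Changing the potential of $V$ in piece $i$ changes only $Z_i(\mathbf x^0)$ and $H_i$ in (3). So we may take $w_V=w'_V+w''_i$. ∎

### B.2 Proof of Theorem 1

Under either hypothesis of the theorem, Lemmas 1 and 2 give tameness for some $p\in(0,1)$.

Fix a $\Gamma$-bounded family and a value $\mathbf v$. Write the logarithm of each kernel as a constant $c_V^j$ plus a function $\varphi_V^j(\mathbf u_V)\in[0,\log\Gamma]$. Then
$$f(s):=\log P^s(\mathbf v)=\sum_Vc_V^{s_V}+L(s),\qquad L(s)=\log\mathbb E\exp\sum_V\varphi_V^{s_V}\in[0,n\log\Gamma].$$

For functions on $[q]^{\mathbf V}$, let $E_V$ average over coordinate $V$. Put $D_V=I-E_V$ and $D_A=\prod_{V\in A}D_V$. Every $g$ has the orthogonal decomposition
$$g=\sum_Ag_A,\qquad g_A=D_A\prod_{V\notin A}E_V\,g,$$
in which $g_A$ depends only on the coordinates in $A$. The norm $\|\cdot\|_2$ refers to the uniform probability measure.

**Lemma 3.** *There are a constant $\rho\in(0,1)$ and numbers $\kappa_A\in[0,1]$, independent of the family and of $\mathbf v$, such that*
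$$\rho^{|A|}\|D_AL\|_\infty\le\kappa_A\quad(A\neq\emptyset),\qquad\sum_{A\ne\emptyset}\kappa_A^p\le n.$$

*Proof.* Use one indeterminate per variable and set $a_V=\rho(\log\Gamma)z_V$. For small $\rho$, tameness gives $\|w_V\|\le1$. Let $\kappa_A$ be the minimum, over $V\in A$, of the coefficient of $z^A=\prod_{V'\in A}z_{V'}$ in $w_V$. Then $\kappa_A\le1$ and $\sum_A\kappa_A^p\le\sum_V\|w_V\|\le n$.

For domains $s,s'$ and $y\in[0,1]^{\mathbf V}$, define
$$F(y)=\log\mathbb E\exp\sum_V\Big(\varphi_V^{s'_V}+y_V\big(\varphi_V^{s_V}-\varphi_V^{s'_V}\big)\Big).$$
The series $F(y+\rho z)$ is the log-partition function of a system, and its $z^A$ coefficient is $\rho^{|A|}\partial_AF(y)$. For $V\in A$, deleting the $z_V$ term from the potential of $V$ makes this coefficient zero. Tameness therefore gives $\rho^{|A|}|\partial_AF(y)|\le\kappa_A$.

Finally,
$$D_AL(s)=\mathbb E_{s'}\int_{[0,1]^A}\partial_AF(y)\,dy_A,$$
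where $s'$ is uniform and $y_V=1$ for $V\notin A$. ∎

**Lemma 4.** *For $\eta\in(0,\frac12]$ there are a collection $\mathcal A$ of subsets of $\mathbf V$ and real numbers $\gamma_j$, independent of the family and of $\mathbf v$, with the following properties. Let $T_\eta g=\sum_{A\in\mathcal A}\gamma_{|A|}g_A$, and let $\mathcal H_\eta$ be the space of functions whose components outside $\mathcal A$ vanish. Then, for a constant $C_1$ and every function $g$,*
$$\|T_\eta f-f\|_\infty\le\eta,\qquad\dim\mathcal H_\eta\le(n/\eta)^{C_1},\qquad\|T_\eta g\|_\infty\le(n/\eta)^{C_1}\|g\|_2.$$

*Proof.* **Analytic continuation.** Fix $t$ and consider the polynomial
$$\Phi(\zeta)=\sum_A\zeta^{|A|}L_A(t)=\Big(\prod_V(E_V+\zeta D_V)\,L\Big)(t),$$
so that $\Phi(1)=L(t)$. Let $\Omega$ be the open complex $\rho$-neighborhood of $[0,1]$. Write $\zeta\in\Omega$ as $x+y$ with $x\in[0,1]$ and $|y|<\rho$. Then
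$$\prod_V(E_V+\zeta D_V)=\sum_Ay^{|A|}\prod_{V\notin A}\big((1-x)E_V+xI\big)\,D_A.$$
Each operator $(1-x)E_V+xI$ is a contraction in the supremum norm. Lemma 3 thus gives $|\Phi|\le n\log\Gamma+\sum_A\kappa_A\le Cn$ on $\Omega$. By Cauchy's estimate and the maximum principle,
$$\Psi(\zeta)=\frac{\Phi(\zeta)-\Phi(0)-\Phi'(0)\zeta}{\zeta^2}$$
is also bounded by $Cn$ on $\Omega$.

**Truncating the degree.** Let $\omega$ be the conformal map from the unit disc onto $\Omega$ with $\omega(0)=0$ and $\omega'(0)>0$. By symmetry it has real coefficients, and $\omega(r)=1$ for some $r\in(0,1)$ depending only on $\rho$.

The Taylor coefficients of $\Psi\circ\omega$ are bounded by $Cn$. Its degree-$J$ Taylor polynomial, evaluated at $r$, is therefore within $Cnr^J$ of $\Psi(1)$. Define
$$\gamma_0=\gamma_1=1,\qquad\gamma_{j+2}=\sum_{m\le J}r^m\,[\zeta^m]\,\omega(\zeta)^j\quad(0\le j\le J),$$
where $[\zeta^m]$ extracts a coefficient. Since $|\omega|\le2$, we have $|\gamma_j|\le C2^J$. The approximation of $\Psi(1)$ now reads
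$$\Big\|L-\sum_{|A|\le J+2}\gamma_{|A|}L_A\Big\|_\infty\le Cnr^J.$$
Choose $J=O(\log(n/\eta))$ so that the right side is at most $\eta/2$.

**Discarding small terms.** Let $\mathcal A$ contain all sets of size at most one, and all sets of size at most $J+2$ with $\kappa_A\ge\beta$. Since $\|L_A\|_\infty\le\|D_AL\|_\infty$, the discarded terms contribute at most
$$C(2/\rho)^J\sum_{\kappa_A<\beta}\kappa_A\le C(2/\rho)^J\beta^{1-p}n.$$
This is at most $\eta/2$ when $\beta$ is a suitable fixed power of $\eta/n$. The filter reproduces the additive function $f-L$ exactly, because $\gamma_0=\gamma_1=1$. This proves the first claim.

The other two claims follow from $|\mathcal A|\le1+n+n\beta^{-p}$, from $\dim\mathcal H_\eta\le|\mathcal A|q^{J+2}$, and from $\|g_A\|_\infty\le q^{|A|/2}\|g\|_2$. ∎

*Proof of Theorem 1.* Set $\eta=(\varepsilon/6)(2n/\varepsilon)^{-C_1}$ and $D=\dim\mathcal H_\eta\le(n/\varepsilon)^C$. Write $\|g\|_{\mathbb S}^2=K^{-1}\sum_i|g(s^i)|^2$.

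The complexification of $\mathcal H_\eta$ has an orthonormal basis of characters of $\mathbb Z_q^n$. Their empirical Gram matrix has unit diagonal. By Hoeffding's inequality, all its off-diagonal entries have modulus at most $1/(2D)$, except with probability at most $4D^2e^{-K/(18D^2)}$. This is at most $\delta$ for the stated $K$. On the good event, which involves only the source vectors,
$$\|g\|_2\le\sqrt2\,\|g\|_{\mathbb S}\quad\text{for all }g\in\mathcal H_\eta.$$

The least-squares fit $\hat g$ is then unique and linear in the values $f(s^i)$. It is an orthogonal projection for the empirical inner product, and $T_\eta f\in\mathcal H_\eta$. Hence
$$\|\hat g-T_\eta f\|_{\mathbb S}\le\|f-T_\eta f\|_{\mathbb S}\le\eta,$$
which gives $\|\hat g-f\|_2\le3\eta$. Lemma 4 at accuracy $\varepsilon/2$ now yields
$$\|T_{\varepsilon/2}\hat g-f\|_\infty\le\|T_{\varepsilon/2}(\hat g-f)\|_\infty+\frac\varepsilon2\le3\eta\,(2n/\varepsilon)^{C_1}+\frac\varepsilon2=\varepsilon.$$
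The weights $\alpha_i(t)$ are the coefficients of the linear map $(f(s^i))_i\mapsto(T_{\varepsilon/2}\hat g)(t)$. ∎

### B.3 Tools for the Lower Bounds

**Formulas.** Fix $\theta_0\in(0,1)$. A *gate* is a joint law of signs $(\tau,\sigma_1,\dots,\sigma_r)$ in which $\tau$ is uniform. It computes the function
$$(m_1,\dots,m_r)\longmapsto\frac{\mathbb E\big[\tau\prod_j(1+\theta_0m_j\sigma_j)\big]}{\mathbb E\big[\prod_j(1+\theta_0m_j\sigma_j)\big]}.\tag{4}$$
An *amplifier* is a gate with $\sigma_j=\tau$ for all $j$. It computes $\tanh\sum_j\operatorname{artanh}(\theta_0m_j)$.

A *formula* is a rooted tree of gates. Each input is either attached to a child gate or left free. Free inputs are called *terminals*. We turn a formula into an SCM with one confounder per gate and one observed sign per input. Let $\mathbf X$ denote these observed variables.

- The confounder of gate $g$ is $(\tau_g,\sigma_g^+,\sigma_g^-)$, where $(o\tau_g,\sigma_g^o)$ has the law of the gate for each $o=\pm1$. To construct it, draw $\tau_g$ uniformly and then draw the two vectors conditionally independently.
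- Let $o_g$ be the observed variable at the input to which $g$ is attached, with $o_{\mathrm{root}}=1$. It is an observed parent of the variables at the inputs of $g$.
- If input $j$ of $g$ is attached to $g'$, its variable has conditional mean $\theta_0\sigma_{g,j}^{o_g}\tau_{g'}$.
- A terminal of *strength* $m\in[0,1]$ has conditional mean $\theta_0m\sigma_{g,j}^{o_g}$.
- A *quiet* terminal ignores its parents and equals $+1$ with probability $1-1/(2L)$, where $L$ is the number of terminals.

Let $\mathcal E$ be the event that all terminals equal $+1$. If all terminals are quiet, then $P(\mathcal E)\ge\frac12$.

**Lemma 5.** *For every $\mathbf x\in\mathcal E$, the posterior mean $\mathbb E[\tau_{\mathrm{root}}\mid\mathbf x]$ is the value of the formula at the terminal strengths, with quiet terminals counted as $0$.*

*Proof.* Fix $\mathbf x$. Reweight the confounders in the subtree of $g$ by the kernels of all inputs in that subtree, and let $m_g$ be the resulting mean of $o_g\tau_g$.

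The input attached to a child $g'$ has observed value $o_{g'}$, so its kernel is proportional to $1+\theta_0\sigma^{o_g}_{g,j}o_{g'}\tau_{g'}$. Integrating out the subtree of $g'$ leaves a factor proportional to $1+\theta_0m_{g'}\sigma_{g,j}^{o_g}$. A terminal contributes the same factor with its strength in place of $m_{g'}$, and a quiet terminal contributes a constant. Since $(o_g\tau_g,\sigma_g^{o_g})$ has the law of the gate, $m_g$ is given by (4). ∎

**From a readout to a vacuous bound.** Add a sign $B$, the *readout*, whose parents are $\mathbf X$ and the root confounder. Take $M=\lceil8\mu^{-2}\log(2/\varepsilon)\rceil$ disjoint copies of this diagram. Suppose that a null model and an alternative model satisfy the following in each copy.

- (a) $\mathbf X$ has the same law under both models in every source.
- (b) Under the null, $B$ is an independent fair coin in every domain.
- (c) Under the alternative, $\mathbb E[B\mid\mathbf X]=0$ in every source, and $\mathbb E[B]\ge\mu$ in the target.

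Add an independent fair sign $W$ and an unconfounded label $Y$. The label equals $W$ if the average readout is below $\mu/2$ and equals $-W$ otherwise. It is then flipped with probability $\varepsilon/2$. Let the classifier $h$ predict $W$.

The two models have identical source distributions. By Hoeffding's inequality, $h$ has risk at most $\varepsilon$ in every null domain, and at least $1-\varepsilon$ in the alternative target. If each gate has at most $b$ inputs, the diagram has branching at most $b$, and its confounding graph is a forest of maximum degree at most $b+1$. It therefore suffices to arrange (a)–(c) with $\Gamma$-bounded kernels.

Exact agreement on the sources will come from an interpolation lemma.

**Lemma 6 (after [19]).** *Let $\mathcal Z\subseteq\{0,1\}^L$ have at most $2^\ell$ points, where $\ell$ is an integer. Every function $\mathcal Z\to[-1,1]$ is the restriction of a multilinear polynomial $\sum_{|A|\le\ell}c_Az^A$ with $\sum_A|c_A|\le2^{\ell^2+2\ell}$.*

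*Proof.* For $z\in\mathcal Z$, choose a largest set $A_z$ of coordinates such that at most $2^{\ell-|A_z|}$ points of $\mathcal Z$ agree with $z$ on $A_z$. The empty set qualifies, and $|A_z|\le\ell$.

Suppose $z'\ne z$ agrees with $z$ on $A_z$, and pick a coordinate $j$ where they differ. By maximality, more than $2^{\ell-|A_z|-1}$ points agree with $z$ on $A_z\cup\{j\}$. So fewer than that many agree with $z'$ on this set, and $|A_{z'}|>|A_z|$.

Let $I_z$ be the indicator of agreement with $z$ on $A_z$. The matrix $(I_z(z'))_{z',z}$ is thus $I+Q$, where $Q^{\ell+1}=0$ and the row sums of $Q$ are at most $2^\ell-1$. Its inverse has absolute row sums at most $\sum_{j\le\ell}(2^\ell-1)^j\le2^{\ell^2}$.

The function is therefore a combination of at most $2^\ell$ indicators $I_z$, with coefficients bounded by $2^{\ell^2}$. Each indicator expands into at most $2^\ell$ monomials of degree at most $\ell$, with coefficients $\pm1$. ∎

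### B.4 Proof of Theorem 2

Write $\Gamma=\Gamma_0\Gamma_1$ with $\Gamma_0>(b+1)/(b-1)$ and $\Gamma_1>1$. Put $\theta_i=(\Gamma_i-1)/(\Gamma_i+1)$, so that $b\theta_0>1$.

**Step 1: a restoring stage.** Let $f(m)=\tanh(b\operatorname{artanh}(\theta_0m))$. Since $f'(0)>1$, there is $m_0\in(0,1)$ with $f(m)>m$ on $(0,m_0]$. Every orbit that starts in this interval eventually exceeds $m_0$.

Put $\lambda=\theta_0m_0$ and choose $a\ge1$ with $f^{\circ a}(\lambda^2/3)\ge m_0$. By continuity, there is $\beta\in(0,\frac13]$ with $f^{\circ a}(\beta\lambda^2)=m_0$.

A *restorer* is the gate with independent uniform signs $\sigma_1,\sigma_2$ and
$$\mathbb E[\tau\mid\sigma]=\beta(\lambda\sigma_1+\lambda\sigma_2-\sigma_1\sigma_2).$$
Say that the value $m(1-\delta)$ has *deficit* $\delta\in[0,1]$ relative to $m$. If the inputs of a restorer have deficits $\delta_1,\delta_2$ relative to $m_0$, then by (4) its output is
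$$\beta\lambda^2(1-\delta_1\delta_2).$$

Next, suppose the $b$ inputs of an amplifier have deficits $\delta_j$ relative to $m$. Its output lies in $[0,f(m)]$, and its deficit relative to $f(m)$ is at most the average of the $\delta_j$. To see this, note that the output is concave in each nonnegative input separately. It is thus enough to check the case $\delta_j\in\{0,1\}$, where the claim is $\tanh(ix)\ge(i/b)\tanh(bx)$ for $0\le i\le b$ and $x\ge0$. This follows from concavity of $\tanh$.

A *stage* is a depth-$a$ tree of $b$-input amplifiers, fed by $b^a$ restorers. Measure its input and output deficits relative to $m_0$. If the input deficits are independent with means at most $e$, the output deficit has mean at most $e^2$.

**Step 2: the sources nearly agree.** Compose $k$ layers of stages. The formula has $L=(2b^a)^k$ terminals and depth $(a+1)k$.

Given $t$, make version $t_V$ of each terminal quiet, and give its other versions strength $m_0$. Every other variable uses one kernel for all its versions. For a domain $s$, put $z_V=\mathbb 1\{s_V\neq t_V\}$ at the terminals. Let $\delta(z)$ be the output deficit of the formula at the inputs $m_0z$. By Lemma 5,
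$$\mathbb E_{P^s}[1-\tau_{\mathrm{root}}/m_0\mid\mathbf x]=\delta(z)\quad(\mathbf x\in\mathcal E),\qquad\delta(0)=1.\tag{5}$$

For fixed $s$ and uniform $t$, the terminal deficits $1-z_V$ are independent with mean $1/q\le\frac12$. Step 1 gives $\mathbb E_t\,\delta(z)\le2^{-2^k}$.

Set $\ell=\lfloor2^{k/3}\rfloor$ and $\mu=\theta m_0/12$, and suppose $|\mathbb S|\le2^\ell$. By Markov's inequality and a union bound,
$$\delta(z)\le2^{-2^{k-1}}\quad\text{in every source and each of the $M$ copies,}\tag{6}$$
for all but a fraction $M2^{\ell-2^{k-1}}$ of targets. This fraction is at most $\varepsilon$ for large $k$. Fix a target that satisfies (6), and work in one copy.

**Step 3: a second channel.** Let $\mathcal A$ be the collection of all sets of at most $\ell$ terminals, and let $N=|\mathcal A|\le(L+1)^\ell$. For an input $V$, let $\mathcal A_V$ consist of those $A\in\mathcal A$ that contain a terminal at or below $V$.

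Enlarge the confounder of each gate $g$ by independent uniform signs $\xi_{V,A}$, one for each input $V$ of $g$ and each $A\in\mathcal A_V$. Put
$$\chi_{g,A}=\prod_{V\text{ input of }g:\ A\in\mathcal A_V}\xi_{V,A}.$$
Give each input variable $V$ a second sign coordinate, conditionally independent of the first, with conditional mean
$$\frac{\theta_1}{N}\sum_{A\in\mathcal A_V}\xi_{V,A}\,\chi_{g',A}.$$
Here $g'$ is the gate attached to $V$. At a terminal that is not quiet, $\chi_{g',A}$ is replaced by $1$.

A quiet terminal now equals $(+1,+1)$ with probability $1-1/(2L)$, and is otherwise uniform on the other three values. The event $\mathcal E$ now requires all terminals to equal $(+1,+1)$.

All kernels are $\Gamma_0\Gamma_1$-bounded. For fixed $\mathbf x$, the likelihood factorizes between the old and new parts of the confounders, so (5) still holds.

Let $x'_V$ be the second coordinate of $V$. We claim that, for $\mathbf x\in\mathcal E$,
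$$\mathbb E_{P^s}[\chi_{\mathrm{root},A}\mid\mathbf x]=e_A(\mathbf x)\,z^A,\qquad e_A(\mathbf x)=\prod_{V:\ A\in\mathcal A_V}\frac{\theta_1x'_V}{N}.\tag{7}$$
To prove it, let $m_{g,A}$ be the mean of $\chi_{g,A}$ after reweighting by the subtree of $g$, as in Lemma 5. Input $V$ contributes a factor proportional to
$$1+\frac{\theta_1x'_V}{N}\sum_{A\in\mathcal A_V}\xi_{V,A}\,m_{g',A},$$
with $z_V$ in place of $m_{g',A}$ at a terminal. These factors have mean one and involve disjoint sets of independent signs. Hence $m_{g,A}$ is the product of $\theta_1x'_Vm_{g',A}/N$ over the inputs $V$ of $g$ with $A\in\mathcal A_V$. Induction gives (7).

The product defining $e_A$ has at most $\ell(a+1)k$ factors, and $\log N=O(\ell k)$. Therefore $|e_A|\ge2^{-O(\ell^2k^2)}$.

**Step 4: exact cancellation.** By (6) and Lemma 6, there is a polynomial $c(z)=\sum_{A\in\mathcal A}c_Az^A$ that equals $\delta(z)$ in every source and satisfies
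$$\sum_A\frac{|c_A|}{|e_A|}\le2^{-2^{k-1}+O(\ell^2k^2)}\le\frac12$$
for large $k$. The last inequality uses $\ell^2\le2^{2k/3}$.

In the alternative model, let the readout have conditional mean zero outside $\mathcal E$. On $\mathcal E$, let its conditional mean be
$$\frac{\theta m_0}{3}\Big(1-\frac{\tau_{\mathrm{root}}}{m_0}-\sum_{A\in\mathcal A}\frac{c_A}{e_A(\mathbf x)}\chi_{\mathrm{root},A}\Big).$$
The bracket has absolute value at most $3/m_0$, so this kernel is $\Gamma$-bounded. By (5) and (7),
$$\mathbb E_{P^s}[B\mid\mathbf x]=\mathbb 1_{\mathcal E}(\mathbf x)\,\frac{\theta m_0}{3}\big(\delta(z)-c(z)\big).$$

This vanishes in every source. In the target we have $z=0$, $\delta(0)=1$, $|c(0)|\le\frac12$ and $P^t(\mathcal E)\ge\frac12$. Hence $\mathbb E_{P^t}[B]\ge\mu$. The null model is the same, except that $B$ is a fair coin. Conditions (a)–(c) hold.

**Size.** The diagram and the classifier depend on neither $\mathbb S$ nor $t$. The diagram has at most $Me^{Ck}$ variables. Given $n$, take the largest $k$ that fits and pad with isolated variables. Then $2^\ell\ge\exp(n^c)$ for all large $n$, with $c>0$ depending only on $b$ and $\Gamma$. ∎

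### B.5 Proofs of Corollaries 1 and 2

By Thm. 1, two compatible families give expectations of any $[0,1]$-valued $\psi$ that differ by at most $1-e^{-2\varepsilon}\le2\varepsilon$. Bounded degree implies bounded branching. This gives both upper bounds.

The lower bound in Corol. 1 is Thm. 2, applied with a parameter $\varepsilon'$ such that $1-2\varepsilon'>\varepsilon$.

For Corol. 2 we use the theorem of Robertson and Seymour [20]: for every forest $F$, every graph of sufficiently large pathwidth contains $F$ as a minor. A minor of maximum degree at most three is also a topological minor. So if $\mathcal C$ has unbounded pathwidth, it contains every forest of maximum degree at most three. It therefore contains the confounding graphs of Thm. 2 for $b=2$, and that theorem applies whenever $\Gamma>3$. ∎

### B.6 Proof of Theorem 3

Take $\theta_0=\theta$ and a complete binary tree of amplifiers of depth $k$. It has $L=2^k$ terminals. Put $\mu=\theta^{k+1}/4$, and suppose $|\mathbb S|\le2^{L/2}$.

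For all but a fraction $M|\mathbb S|q^{-L}$ of targets, every source differs from the target at some terminal of every copy. This fraction is at most $\varepsilon$ for large $k$. Fix such a target.

**The alternative.** All terminals are quiet in the target. In each source and each copy, give one shifted terminal strength $1$ and the other shifted terminals strength $0$. Private shifts permit this choice.

By Lemma 5, the posterior mean of $\tau_{\mathrm{root}}$ on $\mathcal E$ is $\theta^k$ in every source and $0$ in the target. Give the readout the conditional mean
$$\mathbb 1_{\mathcal E}\cdot\frac\theta2\big(\theta^k-\tau_{\mathrm{root}}\big).$$
Its kernel is $\Gamma$-bounded, and (c) holds.

**The null.** Each terminal is quiet under version $t_V$ and a fair coin under its other versions. All other variables of a copy are independent fair coins. This is a family in the sense of Def. 1 that ignores its confounders, and (b) holds.

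To check (a), fix $\mathbf x$ and a source of the alternative. Since $\sigma_{g,j}^o=o\tau_g$, the ratio of the alternative probability of $\mathbf x$ to its null probability has the form
$$\mathbb E\Big[(1\pm\theta\tau_{g_0})\prod_{\{g,g'\}}(1\pm\theta\tau_g\tau_{g'})\Big].$$
The product runs over the edges of the tree, and $g_0$ is the gate of the terminal of strength $1$.

Expand the product. Terms that use $\theta\tau_{g_0}$ from the first factor have odd degree, and so have mean zero. Every other nonconstant term comes from a nonempty forest, which has a leaf, and so also has mean zero. The ratio is therefore $1$, which proves (a).

The diagram has at most $e^{Ck}\log(2/\varepsilon)$ variables, and we allowed $2^{2^{k-1}}$ sources. Padding as before completes the proof. ∎

## C Limitations

The results concern exact source distributions, as does the definition of partial transportability in [4]. We give no bounds on running time or on the number of samples per domain, and we have not optimized the exponents. The value of $\Gamma$ and the pattern of shared mechanisms are assumptions that the investigator must supply.

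The threshold is sharp for the class of diagrams with branching at most $b$. Subclasses can have larger thresholds, as bounded pathwidth shows. We do not determine the threshold when every confounder has exactly two children, or the behavior at $b\theta=1$. The lower bounds are worst-case constructions, in which configurations typical of the target have positive but very small probability in the sources.
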